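# Confidence and Geometry Do Not Separate: The Possible Sample Complexities of Combinatorial and Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample complexity bounds for pure exploration are usually written as $H_1\log(1/\delta)+H_2$: a price per unit of confidence, plus a one-time price for the geometry, such as a Gaussian width. For unstructured bandits this form was recently shown to be exact up to constants. We show that it fails for combinatorial and linear bandits, whatever $H_1$ and $H_2$ are, and we determine which functions of $\delta$ occur instead. Let $L=\log(1/\delta)$ and let $\rho^*$ be the usual change-of-measure constant. Up to universal constants, the instance-optimal sample complexities in dimension $d$ are exactly the functions $\rho^*(L+g(L))$, where $g$ is any nondecreasing concave function with values in $[0,d]$. The best two-term bound is therefore loose by a factor $\Theta(\sqrt d)$ in the worst case. We also classify, up to logarithmic factors, the minimax complexities of finding an $\epsilon$-best arm in a linear bandit. There the constraint becomes $\sup g^2\le d\,g(1)$, and the worst-case factor is $\tilde\Theta(d^{1/3})$.

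## 1 Introduction

In pure exploration for transductive linear bandits, a learner is given measurement vectors $\mathcal X\subset\mathbb R^d$ and items $\mathcal Z\subset\mathbb R^d$. It takes noisy linear measurements of an unknown $\theta$ and must name the item maximizing $\langle z,\theta\rangle$, with error probability at most $\delta$ [9, 17]. Best arm identification, Top-K and combinatorial bandits are special cases.

As $\delta\to0$, the optimal number of samples is of order $\rho^*\log(1/\delta)$, where $\rho^*$ is the value of an experimental design problem. Katz-Samuels, Jain, Karnin and Jamieson [13] asked for the true sample complexity before this limit is reached. Their algorithm nearly attains $\rho^*\log(1/\delta)+\gamma^*$, where $\gamma^*$ is a squared Gaussian width. Maiti, Xu and Jamieson [15] later showed, in the minimax setting, that adaptive algorithms can beat the Gaussian width by a polynomial factor.

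Both papers look for bounds of the form
$$H_1\log(1/\delta)+H_2, \tag{1}$$
so the remaining task appears to be finding the right $H_2$. For unstructured bandits that task is complete: the resolution of the gap-entropy conjecture [2, 6, 19] gives a tight bound of the form (1) on every instance.

The goal of this paper is to determine how the true sample complexity can depend on $\delta$ when the problem has structure. First, we characterize the possible instance-optimal complexities up to universal constants. Every concave function between $\rho^*\log(1/\delta)$ and $\rho^*\log(1/\delta)+\gamma^*$ occurs, already for combinatorial bandits. For example, the complexity can grow like any fractional power of $\log(1/\delta)$ until $\delta$ is exponentially small in $d$. Second, we deduce that on some instances every bound of the form (1) is loose by a factor $\sqrt d$, and that this is the worst case. Third, we characterize, up to logarithms, the possible minimax complexities when $\mathcal X=\mathcal Z$, where the exponent $1/2$ becomes $1/3$. Finally, we give a decomposition of the minimax complexity that does hold for every arm set.

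## 2 Preliminaries

The sets $\mathcal X,\mathcal Z\subset\mathbb R^d$ are finite and $\mathcal X$ spans $\mathbb R^d$. Pulling $x\in\mathcal X$ returns $\langle x,\theta\rangle$ plus independent $N(0,1)$ noise. Algorithms may be adaptive and randomized. They stop at a time $\tau$ and recommend an item $\hat z$. Throughout, $\delta\le1/10$, $L=\log(1/\delta)$ and $L_0=\log 10$. The symbols $\lesssim$, $\asymp$ and $C$ involve only universal constants.

**Definition 1 (Fixed confidence).** An algorithm is $\delta$-PAC if $\mathbb P_\theta(\tau<\infty,\ \hat z=z_*)\ge1-\delta$ for every $\theta\in\mathbb R^d$ with a unique best item $z_*$.

Instance optimality is customarily measured against algorithms that know the instance up to relabeling [6, 16]. A *symmetry* is an invertible linear map $U$ with $U\mathcal X=\mathcal X$ and $U\mathcal Z=\mathcal Z$. The *orbit* $\mathcal O(\theta)$ consists of the vectors $U^\top\theta$, where $U$ ranges over the symmetries.

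**Definition 2 (Instance-optimal complexity).** For $\theta$ with a unique best item,
$$T^*(\theta,\delta)=\inf_{\delta\text{-PAC algorithms}}\ \max_{\theta'\in\mathcal O(\theta)}\mathbb E_{\theta'}[\tau].$$

Relabeling at random shows that the maximum can be replaced by an average. For $\mathcal X=\mathcal Z=\{e_1,\dots,e_d\}$, this is the quantity in the gap-entropy theorem.

**Definition 3 (Minimax complexity).** Let $\mathcal X=\mathcal Z$ and $\mathrm{opt}(\theta)=\max_x\langle x,\theta\rangle$. An arm is $\epsilon$-good if its mean is at least $\mathrm{opt}(\theta)-\epsilon$. We let $N^*(\epsilon,\delta)$ be the infimum of $\sup_{\theta\in\mathbb R^d}\mathbb E_\theta[\tau]$ over algorithms that, for every $\theta$, return an $\epsilon$-good arm with probability at least $1-\delta$.

**Combinatorial Bandits:** Here $\mathcal X=\{e_1,\dots,e_d\}$ and $\mathcal Z\subset\{0,1\}^d$. We view items as sets. The symmetries are the coordinate permutations that preserve $\mathcal Z$.

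## 3 Review of the Two-Term Bound

For a distribution $\lambda$ on $\mathcal X$, put $A(\lambda)=\sum_x\lambda_xxx^\top$. With $\Delta_z=\langle z_*-z,\theta\rangle$ and $\eta\sim N(0,I)$, define
$$\rho^*=\inf_\lambda\max_{z\ne z_*}\frac{\|z_*-z\|^2_{A(\lambda)^{-1}}}{\Delta_z^2},\qquad \gamma^*=\inf_\lambda\Big(\mathbb E\max_{z\ne z_*}\frac{\langle z_*-z,A(\lambda)^{-1/2}\eta\rangle}{\Delta_z}\Big)^2 .$$
Both are constant on orbits, and $\gamma^*\le d\rho^*$ by Cauchy–Schwarz.

**Theorem 1 (Fiez et al. [9]).** Every $\delta$-PAC algorithm has $\mathbb E_\theta[\tau]\ge\rho^*\log\frac1{2.4\delta}$.

The upper bound of [13] rests on the Tsirelson–Ibragimov–Sudakov (TIS) inequality. If a centered Gaussian process has variances at most $\sigma^2$, its supremum exceeds its expected supremum by more than $\sigma\sqrt{2L}$ with probability at most $e^{-L}$. Applied to least squares on a fixed design, the expectation yields $\gamma^*$ and the deviation yields $\rho^*L$.

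If some bound of the form (1) were always tight, optimal algorithms would obey the same kind of law:
$$T^*(\theta,\delta)\ \asymp\ T^*(\theta,1/10)+\rho^*L. \tag{2}$$
However, the TIS inequality controls only the measurement noise. An algorithm that beats the Gaussian width may inspect a small random part of the instance, and the cost of making that random choice reliable need not be governed by $\rho^*$.

## 4 The True Sample Complexity

A *profile* is a nondecreasing concave function $g:[0,\infty)\to[0,\infty)$. Standard tools give the following restriction.

**Theorem 2 (Every instance has a profile).** For every instance in dimension $d$ with $\rho^*\ge1$, there is a profile $g\le d$ such that $T^*(\theta,\delta)\asymp\rho^*(L+g(L))$ for all $\delta\le1/10$.

Our first main result is that there is no other restriction.

**Theorem 3 (Every profile has an instance).** Let $D\ge1$ and let $g\le D$ be a profile. There is a combinatorial bandit instance with $D\le d\le24D$, $\rho^*\ge1$ and $\gamma^*\asymp D\rho^*$ such that
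$$T^*(\theta,\delta)\ \asymp\ \rho^*\big(L+g(L)\big)\qquad\text{for all }\delta\le1/10 .$$

For example, $g(L)=\min(D^{1-\alpha}L^\alpha,D)$ with $\alpha\in(0,1)$ gives
$$T^*(\theta,\delta)\asymp(\gamma^*)^{1-\alpha}\big(\rho^*\log(1/\delta)\big)^{\alpha}\qquad\text{for } e^{-D}\le\delta\le1/10.$$

Define the *two-term loss* of a function $T(\delta)$ as the infimum of those $K$ for which some $H_1,H_2\ge0$ satisfy $T(\delta)\le H_1L+H_2\le K\,T(\delta)$ for all $\delta\le1/10$.

**Corollary 1.** Over instances of dimension at most $d$ with $\rho^*\ge1$, the largest two-term loss of $T^*(\theta,\cdot)$ is $\Theta(\sqrt d)$. This order is attained by combinatorial bandits.

The extremal profile is $g(L)=\min(\sqrt D\,L,D)$. At $L=\sqrt D$, the left side of (2) is of order $\gamma^*$, while both terms on the right are of order $\gamma^*/\sqrt D$. On this instance the Gaussian width is avoidable at constant confidence. It must nevertheless be paid in full long before $\rho^*L$ becomes the leading term.

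## 5 Fixed Confidence Instances and Algorithms

The instances are built from codes that look uniform on few positions but are far from some word. Recall that the dual of a linear code $\mathcal C\subset\mathbb F_2^m$ consists of the words orthogonal to all of $\mathcal C$.

**Lemma 1.** For every $m\ge2$ there are a linear code $\mathcal C\subset\mathbb F_2^m$ and a word $b$ at Hamming distance at least $m/4$ from $\mathcal C$, such that every nonzero dual word has weight at least $\max(2,m/200)$. For $m=2$ we take $\mathcal C=\{00,11\}$ and $b=01$.

A *branch* with parameters $(m,\ell,a)$, where $a>0$, has $n=m\ell$ positions, split into $\ell$ blocks of size $m$. Position $j$ owns two coordinates, $(j,0)$ and $(j,1)$. The items of the branch are the sets $z(c)=\{(j,c_j):j\le n\}$ for $c\in\mathcal C^\ell$. A word $y\in\mathbb F_2^n$ defines the means $\theta_{j,v}(y)=a(\mathbf 1\{v=y_j\}-7/8)$, so that
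$$\langle z(c),\theta(y)\rangle=a\big(n/8-\mathrm{dist}(c,y)\big). \tag{3}$$

A *code instance* places several branches on disjoint coordinates. Its items are those of the branches together with the empty set, and its parameter uses $y=(b,\dots,b)$ on each branch. By (3), the empty set is best, and each item of a branch has gap at least $an/8$.

To rule out a branch, a learner must check that its blocks are not mostly codewords. Checking one block costs about $m/a^2$ pulls and yields only a bounded amount of confidence.

**Lemma 2.** A code instance with branches $(m_i,\ell_i,a_i)$ satisfies $T^*(\theta,\delta)\gtrsim\sum_i a_i^{-2}m_i\min(L,\ell_i)$.

The matching test must be valid for every parameter in $\mathbb R^d$. On a branch, rescale the parameter to $\phi=\theta/a+7/8$, and let $V(\phi)=\max_c\frac1n\langle z(c),\phi\rangle$. Thus $V$ is the average over the blocks of the *block values* $\max_{c\in\mathcal C}\frac1m\sum_j\phi_{j,c_j}$. Call the branch *low* if $\phi\in[0,1]^{2n}$ and $V(\phi)\le3/4$. Call it *high* if $V(\phi)\ge7/8$, that is, if one of its items has nonnegative value.

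> **Algorithm 1: Spot check of a branch.** Let $t_k=2^k/48$, and let $S$ be least with $3^{S+1}>2n$.
>
> 1. For $k=0,\dots,S$, draw $3^{k+2}$ coordinates independently and uniformly. Estimate $\phi$ on each to within $t_k/2$, with failure probability at most $3^{-k-2}2^{-k}/12$. If an estimate exceeds $1+t_k/2$, answer *high*.
> 2. Draw $10^4$ blocks independently and uniformly. Estimate their coordinates by sample means with standard deviation at most $1/128$. Clip the estimates to $[0,1]$ and compute the block values.
> 3. Answer *high* if the average of these values is at least $25/32$, and *low* otherwise.

**Lemma 3.** Suppose $a\le1/(2n)$. For every $u\ge1$, some test with at most $Ca^{-2}\min(mu,\,n+u)$ pulls errs with probability at most $e^{-u}$ whenever the branch is low or high.

One branch therefore contributes a function that grows linearly in $L$ and then saturates. Theorem 3 follows by approximating $g$ with a sum of such functions.

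## 6 Minimax Setting

Definition 2 lets the algorithm know the orbit of $\theta$. The same phenomenon occurs when it knows nothing about $\theta$, in ordinary linear bandits with $\mathcal X=\mathcal Z$. One further constraint appears.

**Theorem 4.** For every arm set in dimension $d\ge2$ and every $\epsilon\in(0,1]$, there is a profile $g$ with $\sup g^2\le d\,g(1)$ such that
$$N^*(\epsilon,\delta)\asymp\frac d{\epsilon^2}\big(L+g(L)\big)\qquad\text{for all }\delta\le1/10.$$

**Theorem 5.** Let $D\ge2$ be an integer and let $g$ be a profile with $\sup g^2\le D\,g(1)$. There is a finite set of unit vectors in a dimension $d$ with $D\le d\lesssim D\log^2D$ such that
$$N^*(\epsilon,\delta)=\tilde\Theta\Big(\frac d{\epsilon^2}\big(L+g(L)\big)\Big)\qquad\text{for all }\epsilon\in(0,1],\ \delta\le1/10 .$$
Here $\tilde\Theta$ hides only constants and fixed powers of $\log D$. The upper bound is attained with a deterministic budget.

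**Corollary 2.** Over arm sets of dimension between $2$ and $d$, and $\epsilon\le 1$, the largest two-term loss of $N^*(\epsilon,\cdot)$ is $\tilde\Theta(d^{1/3})$.

Theorem 5 needs a different lower bound argument, because one pull can now measure all blocks of a branch at once. We use a finite set of points that imitates the standard Gaussian measure $\Gamma$ against all linear measurements. For the rest of the paper, $q=e^{-80}$.

**Lemma 4.** For all sufficiently large $m$, there are $M=\lceil e^{m/100}\rceil$ points in $\mathbb R^m$, each of $\ell_1$ norm at least $0.6m$, with the following property. Let $\nu$ be their empirical measure and $\pi=q\Gamma+(1-q)\nu$. For every $\ell\ge1$ and every $P=N(\mu,\Sigma)$ on $\mathbb R^{m\ell}$ with $0\prec\Sigma\preceq I$,
$$-\log\int\frac{dP}{d\Gamma}\,d\pi^{\otimes\ell}\ \le\ \frac Cm\,\mathrm{KL}(P\|\Gamma)+\ell e^{-m/1000},$$
where $dP/d\Gamma$ is the continuous density.

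We apply this with $P$ the learner's posterior. It says that each nat of evidence against $\pi^{\otimes\ell}$ requires order $m$ nats of information about $\theta$.

One decomposition does hold for every arm set. Let $V^*(\epsilon,\delta)$ be the minimax expected number of pulls needed to estimate $\mathrm{opt}(\theta)$ to within $\epsilon$ with probability $1-\delta$.

**Proposition 1.** For $d\ge2$ and $\epsilon\le1$, we have $N^*(\epsilon,\delta)\asymp N^*(\epsilon,1/10)+V^*(\epsilon,\delta)$.

Thus searching for a good arm is a one-time cost, and all dependence on $\delta$ comes from certifying the optimal value.

## 7 Discussion and Prior Art

**Transductive Linear Bandits:** The constant $\rho^*$ comes from [9, 17] and $\gamma^*$ from [13]. The upper bound in Theorem 2 follows Karnin's scheme of exploring and then verifying [12]. The closest work is [15], which gives an arm set where adaptivity beats the Gaussian width polynomially. We borrow its strategy of estimating the value of each part of a union before solving the best part. Its guarantees have the form (1). Corollary 2 shows that this form can itself cost a polynomial factor. Optimal-value estimation is studied for its own sake in [20].

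**Combinatorial Bandits:** Chen et al. [5] give worst-case families where an overhead $\log|\mathcal Z|$ over $\rho^*$ is necessary. Simchowitz et al. [16] use permutations of an instance to prove moderate-confidence lower bounds. Such results show that $H_2$ can be large, and they are compatible with (2). The gap-entropy theorem [2, 19] implies (2) for unstructured bandits. Corollary 1 rules out an extension to all combinatorial bandits, whatever quantity replaces the gap entropy.

**Techniques:** That codes of large dual distance are hard to test is due to Ben-Sasson, Harsha and Raskhodnikova [3]. Lemma 2 needs a version for arbitrarily weak measurements that adds over blocks. Step 1 of Algorithm 1 is Levin's work investment strategy (see [11]). Lemma 4 is related to soft covering [7], and the estimator in Theorem 5 is multilevel Monte Carlo [10]. Discretizing concave functions as in Lemma 8 is standard in interpolation theory [4]. Outside bandits, a $\sqrt{\log(1/\delta)}$ dependence is known for identity testing [8].

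**Limitations:** Our constants are large, and we do not provide efficient maximization oracles for our instances. We do not know whether (2) fails by a polynomial factor for shortest paths or matchings. Our results say which profiles occur, but they do not compute the profile of a given instance.

## A Outline and Notation

Appendix B proves Theorem 2. Appendix C proves Lemmas 1–3 and Theorem 3. Appendix D treats the minimax setting, and Appendix E proves the corollaries. Appendix F contains the technical Lemmas 5–8.

We use three published facts.

* **G-optimal design [14].** There is a design $\lambda_0$ with $\|x\|^2_{A(\lambda_0)^{-1}}\le d$ for all $x\in\mathcal X$.
* **Rounding [1].** If $A(\lambda)$ is invertible and $T\ge Cd$, there are $x_1,\dots,x_T\in\mathcal X$ with $\sum_tx_tx_t^\top\succeq\frac T2A(\lambda)$. We call these *$T$ pulls from $\lambda$*.
* **Uniform convergence [18, Theorem 8.3.23].** Over a class of sets of VC dimension $v$, the largest difference between true probabilities and empirical frequencies on $M$ independent samples has expectation at most $C\sqrt{v/M}$.

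By the choice of $q$,
$$\mathbb P\big(\mathrm{Bin}(\ell,q)\ge\ell/16\big)\le2^\ell q^{\ell/16}\le e^{-4\ell}. \tag{4}$$

A *certifier at level $L$* for $\theta$ is a procedure that outputs an item or abstains, and has two properties. It is *sound*: on every parameter with a unique best item, it outputs a wrong item with probability at most $e^{-L}$. It is *complete*: on every parameter in $\mathcal O(\theta)$, it abstains with probability at most $1/2$.

## B Proof of Theorem 2

Write $f(L)=T^*(\theta,e^{-L})/\rho^*$. This function is nondecreasing, and $f(L)\gtrsim L$ by Theorem 1.

**Step 1: Amplification.** Let $L\ge L'\ge L_0$. Run $r$ copies of an $e^{-L'}$-PAC algorithm in round robin. Stop when a strict majority agree, and return their answer. If all copies stop without a majority, return any item. The failure probability is at most $(4e^{-L'})^{r/2}\le e^{-rL'/6}$. Taking $r=\lceil6L/L'\rceil$ gives $f(L)/L\lesssim f(L')/L'$.

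**Step 2: A certifier with $O(\rho^*(d+L))$ pulls.** Take $T_1\ge64d\rho^*$ pulls from $\lambda_0$. Let $\hat\theta$ be the least squares estimate, with best item $\hat z$ and gaps $\hat\Delta_z$. Find a design $\hat\lambda$ with
$$\|\hat z-z\|^2_{A(\hat\lambda)^{-1}}\le8\rho^*\hat\Delta_z^2\quad\text{for all }z,$$
and abstain if there is none. Take $T_2\ge256\rho^*(2d+3L)$ fresh pulls from $\hat\lambda$, with least squares estimate $\tilde\theta$. Output $\hat z$ if $\langle\hat z-z,\tilde\theta\rangle>\hat\Delta_z/4$ for all $z\ne\hat z$, and abstain otherwise. Since $\rho^*\ge1$, rounding changes only the constants.

Let $\theta'$ be the true parameter. In the norm of the second design matrix, the squared error of $\tilde\theta$ is $\chi^2_d$. It is therefore at most $2d+3L$ with probability at least $1-e^{-L}$. On this event, Cauchy–Schwarz gives
$$|\langle\hat z-z,\tilde\theta-\theta'\rangle|\le\hat\Delta_z/4\quad\text{for all }z, \tag{5}$$
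which proves soundness.

Now let $\theta'\in\mathcal O(\theta)$, and fix $\lambda$ with $\|z_*-z\|^2_{A(\lambda)^{-1}}\le2\rho^*\Delta_z^2$ for all $z$. We have $\mathbb E\|\hat\theta-\theta'\|^2_{A(\lambda)}\le2d/T_1\le1/(32\rho^*)$. So with probability at least $3/4$, this squared norm is at most $1/(8\rho^*)$. In that case $\hat z=z_*$ and $\hat\Delta_z\in[\Delta_z/2,3\Delta_z/2]$, so $\lambda$ is a valid choice of $\hat\lambda$. If (5) also holds, then $\langle\hat z-z,\tilde\theta\rangle\ge(\frac23-\frac14)\hat\Delta_z$ and the procedure outputs $z_*$. This proves completeness.

**Step 3: The profile.** Lemma 5 gives $f(L)\lesssim d+L$. By Step 1 and Lemma 7, $f\asymp\bar f$ for a profile $\bar f$. Then $g=\min(\bar f,d)$ satisfies $f\asymp L+g$. $\square$

## C Fixed Confidence Proofs

### C.1 Proof of Lemma 1

For $m\le400$, take the repetition code and a word $b$ of weight $\lfloor m/2\rfloor$.

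For $m>400$, put $r=\lfloor m/10\rfloor$. Choose $v_1,\dots,v_m\in\mathbb F_2^r$ in turn, so that none is a sum of at most $m/200$ earlier ones, the empty sum included. This is possible because $\sum_{i\le m/200}\binom mi\le2^{0.046m}<2^r$. The code $\mathcal C=\{(\langle v_j,x\rangle)_j:x\in\mathbb F_2^r\}$ then has the required dual weights. By Hoeffding's inequality, a uniform word is within distance $m/4$ of $\mathcal C$ with probability at most $2^{m/10}e^{-m/8}<1$. $\square$

### C.2 Proof of Lemma 2

**Step 1: Two priors.** Swapping the two coordinates at each position in the support of a codeword is a symmetry. Hence the following prior $\mathbb P$ is supported on $\mathcal O(\theta)$: in every branch, draw each block of $y$ independently and uniformly from $b+\mathcal C$.

Fix a $\delta$-PAC algorithm with $\mathbb E_{\mathbb P}[\tau]<\infty$. Fix a branch $(m,\ell,a)$, and let $N$ count the pulls in it. The prior $\mathbb Q$ differs from $\mathbb P$ only on this branch. Each of its blocks is drawn independently, from $b+\mathcal C$ with probability $q$ and uniformly from $\mathcal C$ otherwise.

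Let $\mathcal E$ be the event that the algorithm stops and returns the empty set, so $\mathbb P(\mathcal E)\ge0.9$. If some item has positive value under $\theta'$, then $\mathbb P_{\theta'}(\mathcal E)\le\delta$. This holds even if the best item is tied, because $\mathbb P_{\theta'}(\mathcal E,\tau\le t)$ is continuous in $\theta'$ and ties can be perturbed away. By (3), an item has positive value whenever fewer than $\ell/16$ blocks come from $b+\mathcal C$. So (4) gives $\mathbb Q(\mathcal E)\le\delta+e^{-4\ell}$.

Let $R$ be the likelihood ratio of $\mathbb Q$ to $\mathbb P$ for the stopped transcript. By Lemma 6,
$$\mathbb E_{\mathbb P}[-\log R]\gtrsim\min(L,\ell). \tag{6}$$

**Step 2: The likelihood ratio of one block.** The likelihood of a word $y$ factors over positions. It is proportional to $\prod_j(1+(-1)^{y_j}u_j)$, where $u_j=\tanh(\Lambda_j/2)$ and $\Lambda_j$ is the log-likelihood ratio of $y_j=0$ to $y_j=1$.

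For one block, averaging this product over a coset $v+\mathcal C$ gives
$$F_v=\sum_{S\in\mathcal C^\perp}(-1)^{\langle S,v\rangle}\prod_{j\in S}u_j .$$
The ratio $R$ is the product over the blocks of the factors $q+(1-q)F_0/F_b$.

Put $x=200e\,(\frac1m\sum_ju_j^2)^{1/2}$, with the sum over the block. Suppose first that $x\le1/4$. By Lemma 1, Cauchy–Schwarz and $k!\ge(k/e)^k$,
$$|F_v-1|\le\sum_{k\ge\max(2,\,m/200)}\frac{(\sum_j|u_j|)^k}{k!}\le\sum_{k\ge2}x^k\le2x^2 .$$
The factor of the block is then at least $1-4x^2\ge e^{-8x^2}$. If instead $x>1/4$, the factor is at least $q\ge q^{16x^2}$. Multiplying over the blocks, every transcript satisfies
$$-\log R\le\frac Cm\sum_{j=1}^nu_j^2 . \tag{7}$$

**Step 3: The cost of making $u_j$ large.** Condition on the true parameter. Let $\Lambda=\pm\Lambda_j$ be the log-likelihood ratio of the true value of $y_j$ to the other value, and let $N_j$ count the pulls at position $j$. Flipping $y_j$ moves each of its two means by $a$. Wald's identity therefore gives $\mathbb E\Lambda=\frac{a^2}2\mathbb EN_j$. Optional stopping gives $\mathbb Ee^{-\Lambda}\le1$.

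For all real $t$ we have $\tanh^2(t/2)\le t+e^{-t}-1$. For $t\le0$, this holds because the right side is at least $t^2/2$. For $t\ge0$, both sides vanish at $0$, and the derivative of the left side is at most $\tanh(t/2)\le1-e^{-t}$. Hence $\mathbb Eu_j^2\le\frac{a^2}2\mathbb EN_j$.

Combining this with (6) and (7) gives $\mathbb E_{\mathbb P}N\gtrsim a^{-2}m\min(L,\ell)$. The prior $\mathbb P$ does not depend on the branch, so these bounds add. $\square$

### C.3 Proof of Lemma 3

**Step 1: Cost of Algorithm 1.** An estimate at scale $k$ takes $O((k+1)4^{-k}a^{-2})$ pulls. Rounding up is harmless because $4^S\le(2n)^2\le a^{-2}$. Since $\sum_k(k+1)(3/4)^k<\infty$, the first step uses $O(a^{-2})$ pulls. The second uses $O(ma^{-2})$.

**Step 2: Correctness of Algorithm 1.** Let $\bar\phi$ be $\phi$ clipped to $[0,1]$. The average of the block values estimates $V(\bar\phi)$ with bias at most $2/128$ and variance at most $1/(4\cdot10^4)$. By Chebyshev's inequality, its error is less than $1/32$ with probability at least $5/6$.

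On a low branch, the first step answers *high* with probability at most $\sum_k2^{-k}/12\le1/6$. Also $V(\bar\phi)\le24/32$. So the answer is correct with probability at least $2/3$.

On a high branch, let $p_k$ be the fraction of coordinates with $\phi>1+t_k$. If $p_k>3^{-k-1}$ for some $k\le S$, the first step answers *high* with probability at least $1-e^{-3}-1/108$.

Otherwise $p_S<1/(2n)$, so $p_k=0$ for all $k\ge S$. Since $(x-t_0)_+\le\sum_kt_k\mathbf 1\{x>t_k\}$, the average of $(\phi-1-t_0)_+$ over the $2n$ coordinates is at most $\sum_kt_k3^{-k-1}=t_0$. Coordinatewise, $\phi\le\bar\phi+t_0+(\phi-1-t_0)_+$. Therefore $V(\bar\phi)\ge V(\phi)-3t_0\ge26/32$, and the answer is *high* with probability at least $5/6$.

**Step 3: High confidence.** A majority vote over $O(u)$ runs errs with probability at most $e^{-u}$ and uses $O(mua^{-2})$ pulls.

Alternatively, pull every coordinate $t$ times. The estimate of each $\frac1n\langle z(c),\phi\rangle$ then has variance $1/(na^2t)$. Take $t=\lceil C(n+u)/(na^2)\rceil$. A union bound over at most $2^n$ items makes all errors smaller than $1/16$ with probability at least $1-e^{-u}$. Comparing the largest estimate with $13/16$ gives a test with $O((n+u)a^{-2})$ pulls. Use the cheaper of the two tests. $\square$

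### C.4 Proof of Theorem 3

**Step 1: The instance.** Let $(s_i,h_i)_{i\ge1}$ be the pairs that Lemma 8 provides for $g$. Let $\bar D$ be the power of $4$ in $(D,4D]$. For $i\ge1$, put
$$w_i=\sqrt{h_i/\bar D},\qquad m_i=s_i/w_i,\qquad\ell_i=h_i/s_i,\qquad n_i=m_i\ell_i=\sqrt{h_i\bar D}.$$
The $w_i$ are distinct powers of two, each at most $1/2$. So each $m_i$ is an integer at least $2$, and $\sum_{i\ge1}w_i\le1$, and $\sum_{i\ge1}n_i\le\bar D$.

Add a branch with $w_0=1$, $m_0=s_0=2$, $\ell_0=\bar D$ and $n_0=h_0=2\bar D$. The $n_i$ are distinct, and $d=2\sum_in_i$ lies in $[D,24D]$. Set $a_i=\beta/\sqrt{w_i}$, where $\beta>0$ is small enough that every $a_i\le1/d$. Then
$$a_i^{-2}m_i\min(L,\ell_i)=\beta^{-2}\min(s_iL,h_i),\qquad L+\sum_{i\ge0}\min(s_iL,h_i)\asymp L+g(L). \tag{8}$$

**Step 2: The values of $\rho^*$ and $\gamma^*$.** Give branch $i$ mass proportional to $a_i^{-2}$, spread uniformly over its coordinates. This design shows $\rho^*\le128\sum_ia_i^{-2}\le256\beta^{-2}$.

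Every item of branch $0$ has gap exactly $\frac38\beta n_0$, and it has $\|z\|^2_{A(\lambda)^{-1}}\ge n_0^2$ for every $\lambda$. Hence $\rho^*\ge\beta^{-2}\ge1$.

To bound $\gamma^*$ from below, restrict the maximum to branch $0$, where it splits over blocks. A block of design mass $\lambda_r$ contributes the maximum of two independent centered Gaussians whose variances sum to at least $16/\lambda_r$. The expected maximum over the branch is thus at least a constant times $\sum_r\lambda_r^{-1/2}\ge\bar D^{3/2}$. Dividing by the gap and squaring gives $\gamma^*\gtrsim D\beta^{-2}$. Since $\gamma^*\le d\rho^*$, we get $\gamma^*\asymp D\rho^*$.

**Step 3: Lower bound.** Theorem 1, Lemma 2 and (8) give $T^*\gtrsim\rho^*(L+g(L))$.

**Step 4: Upper bound.** No dual word has weight one, so every coordinate of branch $i$ lies in some item. All items containing it have size $n_i$. Since the $n_i$ are distinct, every symmetry maps each branch to itself. Hence all branches are low at every point of $\mathcal O(\theta)$.

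The certifier applies Lemma 3 to each branch. It outputs the empty set if every answer is *low*, and abstains otherwise. The levels $u$ are chosen as follows.

* A branch with $\ell_i\le L$ uses $u=L+n_i$. Its cost is $O(\beta^{-2}(h_i+w_iL))$, and here $h_i=\min(s_iL,h_i)$.
* The other branches are ranked by decreasing $s_i$, and the $r$-th uses $u=L+r$. Its cost is $O(\beta^{-2}s_i(L+r))$, and here $s_iL=\min(s_iL,h_i)$. The $s_i$ are distinct powers of two, so these costs sum to at most a constant times the first.

By (8), the total cost is $O(\rho^*(L+g(L)))$.

If the empty set is not optimal, some branch is high, and its test answers *low* with probability at most $e^{-L}$. So the certifier is sound. On the orbit, it abstains with probability at most $e^{-L}(\sum_ie^{-n_i}+\sum_{r\ge1}e^{-r})<1/2$. So it is complete, and Lemma 5 finishes the proof. $\square$

## D Minimax Proofs

### D.1 Proof of Theorem 4

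Change coordinates so that $A(\lambda_0)=I$, and hence $\|x\|^2\le d$ for every arm. Put $\omega=\mathbb E\,\mathrm{opt}(\eta)\in(0,d]$ and $f(L)=\epsilon^2N^*(\epsilon,e^{-L})/d$. The bounds in Steps 1 and 2 appear in [15]. We include proofs for our conventions.

**Step 1: $f(L)\gtrsim L$.** Suppose an algorithm takes $N$ pulls in expectation at $\theta=0$. For any $N'>N$, its expected design matrix is at most an invertible matrix $A=N'A(\lambda)$.

For independent $x,x'\sim\lambda$ we have $\mathbb E\|x-x'\|^2_{A(\lambda)^{-1}}\ge2d-2\ge d$. So some difference $v$ of two arms has $\|v\|^2_{A^{-1}}\ge d/N'$. Let $\theta=3\epsilon A^{-1}v/\|v\|^2_{A^{-1}}$. The gaps of any arm under $\theta$ and $-\theta$ sum to at least $3\epsilon$. Hence, for one of the two signs, the output at parameter $0$ fails to be $\epsilon$-good with probability at least $1/2$.

Lemma 6 with $\ell=\infty$ gives $L\lesssim\|\theta\|_A^2\le9\epsilon^2N'/d$.

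**Step 2: $f(L)\lesssim L+\omega^2/d$.** After $T$ pulls from $\lambda_0$, the least squares error $\xi$ is Gaussian with covariance at most $2I/T$. The empirical best arm has gap at most $\max_{x,x'}\langle x-x',\xi\rangle$. By the TIS inequality, this is $O((\omega+\sqrt{dL})/\sqrt T)$ with probability at least $1-\delta$.

**Step 3: Amplification.** Half the sum of four pulls simulates one pull at parameter $2\theta$. Therefore
$$N^*(\epsilon/2,\delta)\le4N^*(\epsilon,\delta). \tag{9}$$
For $L\ge L'\ge L_0$, run $r=\lceil2L/L'\rceil$ copies of an algorithm with accuracy $\epsilon/2$ and error probability $e^{-L'}$. With probability at least $1-\delta/2$, one of the outputs is $\epsilon/2$-good. A further $O(d(L+\log r)/\epsilon^2)$ pulls from $\lambda_0$ estimate all $r$ candidates to within $\epsilon/4$, with probability at least $1-\delta/2$. Return the best. With Step 1, this gives $f(L)/L\lesssim f(L')/L'$.

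**Step 4: $\omega^2/d\lesssim\sqrt{d\,f(L_0)}$.** Draw $\theta\sim N(0,\sigma^2I)$ with $\sigma=5\epsilon/\omega$, and run an algorithm with $\delta=1/10$. No gap exceeds $\mathrm{opt}(\theta)+\mathrm{opt}(-\theta)$. So its output $\hat x$ satisfies
$$\mathbb E\langle\hat x,\theta\rangle\ge\sigma\omega-\epsilon-\tfrac2{10}\sigma\omega=3\epsilon.$$
The posterior at time $\tau$ is $N(\mu,\Sigma)$, where
$$\Sigma=\Big(\sigma^{-2}I+\sum_tx_tx_t^\top\Big)^{-1}\succeq\sigma^2I-\sigma^4\sum_tx_tx_t^\top.$$
Hence $\mathbb E\|\mu\|^2=\mathbb E\,\mathrm{tr}(\sigma^2I-\Sigma)\le\sigma^4d\,\mathbb E\tau$. Since $\mathbb E\langle\hat x,\theta\rangle=\mathbb E\langle\hat x,\mu\rangle$, Cauchy–Schwarz gives $9\epsilon^2\le\sigma^4d^2\,\mathbb E\tau$. Substituting $\sigma$ proves the claim.

**Step 5: The profile.** Lemma 7 gives a profile $\bar f\asymp f$ with $\bar f(1)\asymp f(L_0)\lesssim d$. Scale it by a constant so that $\bar f(1)\le d$, and let $g=\min\big(\bar f,(d\bar f(1))^{1/2}\big)$. Then $g(1)=\bar f(1)$ and $g^2\le d\,g(1)$. Steps 1, 2 and 4 give $f\asymp L+g$. $\square$

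### D.2 Proof of Lemma 4

**Step 1: The points.** Draw $M$ points independently from $\Gamma$. By Gaussian concentration, each has $\ell_1$ norm below $0.6m$ with probability at most $e^{-0.019m}$. Superlevel sets of quadratic polynomials on $\mathbb R^m$ have VC dimension at most $\binom{m+2}2$. So for large $m$ we can fix a sample in which all norms are at least $0.6m$ and
$$|\nu(S)-\Gamma(S)|\le Cme^{-m/200}\quad\text{for every such superlevel set }S. \tag{10}$$

**Step 2: One block.** Let $\mathcal F$ be the class of exponentials of concave polynomials of degree at most two. Put $\alpha=128000/m$, $p=1-\alpha$ and $\zeta=e^{-m/1000}$. For large $m$ we have $\alpha\le1/2$. We claim that every $F\in\mathcal F$ on $\mathbb R^m$ satisfies
$$\int F\,d\pi\ \ge\ e^{-\zeta}\,\|F\|_{L^p(\Gamma)}. \tag{11}$$

Normalize so that $\int F\,d\Gamma=1$. Then $\|F\|_{L^p(\Gamma)}\le1$, and $F\,d\Gamma$ is Gaussian with covariance at most $I$. If $\|F\|_{L^p(\Gamma)}\le q$, the component $q\Gamma$ of $\pi$ gives (11). Suppose from now on that $\|F\|_{L^p(\Gamma)}>q$.

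In one dimension, if $F\,d\Gamma=N(\mu,v)$ with $0<v\le1$, direct integration gives
$$\int F^2d\Gamma=\frac{e^{\mu^2/(2-v)}}{\sqrt{v(2-v)}},\qquad\Big(\int F^{1/2}d\Gamma\Big)^{-8}=\Big(1+\frac{(1-v)^2}{4v}\Big)^2e^{2\mu^2/(1+v)} .$$
The first quantity is at most the second, because $\frac1{2-v}\le\frac2{1+v}$ and
$$\frac1{v(2-v)}\le1+\frac{(1-v)^2}v\le\Big(1+\frac{(1-v)^2}{4v}\Big)^4.$$
Diagonalizing the covariance extends this comparison to $\mathbb R^m$.

By Hölder's inequality, $q\le\int F^pd\Gamma\le(\int F^{1/2}d\Gamma)^{2\alpha}$. Therefore
$$\int F^2d\Gamma\le q^{-4/\alpha}=e^{m/400}.$$
Apply (10) to the sets $\{F>t\}$ and integrate over $0\le t\le B$, where $B=e^{3m/800}$. For large $m$,
$$\int F\,d\nu\ \ge\ 1-\frac1B\int F^2d\Gamma-CBme^{-m/200}\ \ge\ 1-(1+Cm)e^{-m/800}\ \ge\ e^{-\zeta}.$$
Hence $\int F\,d\pi\ge e^{-\zeta}$, which proves (11).

**Step 3: Many blocks.** Let $F\in\mathcal F$ on $\mathbb R^{m\ell}$. Apply (11) in the last block, with the other blocks fixed. The resulting partial $L^p(\Gamma)$ norm again belongs to $\mathcal F$ as a function of the other blocks, since integrating out variables from the exponential of a concave quadratic gives another such function. Repeating this $\ell$ times yields
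$$\int F\,d\pi^{\otimes\ell}\ge e^{-\ell\zeta}\|F\|_{L^p(\Gamma)}.$$
Take $F=dP/d\Gamma$, which lies in $\mathcal F$ because $\Sigma\preceq I$. Jensen's inequality gives
$$\log\|F\|_{L^p(\Gamma)}=\frac1p\log\mathbb E_P[F^{-\alpha}]\ge-\frac\alpha p\,\mathrm{KL}(P\|\Gamma),$$
and $\alpha/p\le C/m$. $\square$

### D.3 Proof of Theorem 5

**Step 1: The arm set.** For a block size $m$, let $\mathcal S\subset\{\pm1\}^m$ consist of the sign vectors of the points in Lemma 4 and their negatives. A branch of type $(m,\ell)$ occupies its own $n=m\ell$ coordinates. Its arms are the coordinate vectors and the *product arms* $c/\sqrt n$ with $c\in\mathcal S^\ell$.

The hypothesis implies $g\le D$. Take the pairs $(s_i,h_i)$ from Lemma 8. There are $O(\log D)$ of them. Let $J=\lceil C'\log D\rceil$. For each $i$, use $\lceil2D/h_i\rceil\ge2$ branches of type $(m_i,\ell_i)=(Js_i,\,h_i/s_i)$. These occupy between $2DJ$ and $3DJ$ coordinates in total. Finally add $D$ more coordinates, each with its coordinate vector as an arm.

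Then $D\le d\lesssim D\log^2D$. For a large enough universal $C'$, Lemma 4 applies to every $m_i$, and $m_i\ge1000\log(10d)$.

**Step 2: Priors for the lower bound.** Fix a type $(m,\ell)$, and set $\theta=0$ outside the branches of that type. Let $a=4\epsilon/\sqrt n$. Under $\mathbb P$, the vector $\theta/a$ is standard Gaussian on these branches. For one such branch $r$, the prior $\mathbb Q_r$ replaces the law of $\theta/a$ on branch $r$ by $\pi^{\otimes\ell}$.

Under $\mathbb Q_r$, by (4), more than $15\ell/16$ blocks of branch $r$ come from $\nu$, except with probability $e^{-4\ell}$. Each other block can be given a nonnegative contribution, since $\mathcal S=-\mathcal S$. So some product arm has mean at least $\frac{15}{16}\cdot0.6\,a\sqrt n=2.25\epsilon$.

Outside branch $r$, at most $d(4M)^\ell\le de^{n/50}$ arms have nonzero mean, and each of these means is $N(0,a^2)$. All of them are at most $\epsilon$, except with probability $de^{n/50-n/32}\le e^{-4\ell}$.

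When both events hold, every $\epsilon$-good arm lies in branch $r$. Let $\mathcal E_r$ be the event that the output lies outside branch $r$. Then $\mathbb Q_r(\mathcal E_r)\le\delta+e^{-3\ell}$. On the other hand, $\mathbb P(\mathcal E_r)\ge1/2$ for all but at most one $r$.

**Step 3: The lower bound.** Fix an $r$ with $\mathbb P(\mathcal E_r)\ge1/2$, and let $N_r$ count the pulls in branch $r$. Each arm meets at most one branch, so the likelihood factors over branches. Under $\mathbb P$, the posterior of $\theta/a$ on branch $r$ is $P=N(\mu,\Sigma)$. Here $\Sigma^{-1}=I+a^2\sum x_tx_t^\top$, summed over the pulls in that branch. The likelihood ratio of $\mathbb Q_r$ to $\mathbb P$ is
$$R=\int\frac{dP}{d\Gamma}\,d\pi^{\otimes\ell}.$$
We have $\mathbb E[\|\mu\|^2+\mathrm{tr}\,\Sigma]=n$, and all arms are unit vectors. Therefore
$$\mathbb E\,\mathrm{KL}(P\|\Gamma)=\tfrac12\mathbb E\log\det\Sigma^{-1}\le\tfrac12a^2\,\mathbb EN_r .$$
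Since $\ell e^{-m/1000}\le1/10$, Lemmas 4 and 6 give
$$\tfrac1{10}+\tfrac1{20}\min(L,\ell)\le\mathbb E_{\mathbb P}[-\log R]\le\tfrac1{10}+\frac{Ca^2}m\,\mathbb EN_r .$$
So $\mathbb EN_r\gtrsim nm\min(L,\ell)/\epsilon^2$.

Summing over $r$ gives $\epsilon^2N^*\gtrsim D\min(s_iL,h_i)$ for each type $i$. Theorem 4 gives $\epsilon^2N^*\gtrsim DL$. By Lemma 8, $\epsilon^2N^*\gtrsim D(L+g(L))$.

**Step 4: Estimating the value of a branch.** The best product arm of a branch has mean $\sqrt n\,\bar v$, where $\bar v$ is the average over blocks $j$ of $v(j)=\frac1m\max_{c\in\mathcal S}\langle c,\theta^{(j)}\rangle$.

Let $S=\lceil\log_4\ell\rceil$, and let $\sigma_k=2^k\epsilon/(50\sqrt n)\le1$ for $0\le k\le S$. Let $\hat v_k(j)$ be the plug-in estimate of $v(j)$ from $\lceil\sigma_k^{-2}\rceil$ pulls of each coordinate of block $j$. Its error is at most the average absolute error of the coordinates, so $\mathbb E(\hat v_k(j)-v(j))^2\le\sigma_k^2$.

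Estimate $\bar v$ by adding the following independent terms:

* the average of $\hat v_S(j)$ over all blocks;
* for each $k<S$, the average of $\hat v_k(j)-\hat v_{k+1}(j)$ over $S4^k$ independent uniformly chosen blocks, with fresh pulls.

The expectations telescope, so the bias is at most $\sigma_0$. The variance is at most
$$\frac{\sigma_S^2}\ell+\sum_{k<S}\frac{(3\sigma_k)^2}{S4^k}\le13\sigma_0^2.$$
Hence, for every $\theta$, we estimate $\sqrt n\,\bar v$ to within $\epsilon/4$ with probability at least $0.9$. This uses $O((1+S^2)\,mn/\epsilon^2)$ pulls. With $u=L+\log(4d)$, the median of $O(u)$ copies fails with probability at most $e^{-u}$.

Alternatively, *sweep* the branch by pulling each coordinate $O((n+u)/\epsilon^2)$ times. By a union bound, this estimates all of its at most $2^n$ product arms to within $\epsilon/4$, with the same failure probability. The cheaper of the two methods costs $\tilde O\big(n(m\min(L,\ell)+L)/\epsilon^2\big)$.

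**Step 5: The upper bound.** Estimate every branch value and every coordinate of $\theta$ to within $\epsilon/4$, each with failure probability $e^{-u}$. If the largest estimate belongs to a coordinate, return that coordinate vector. Otherwise sweep the winning branch and return its empirical best product arm. The output is $\epsilon$-good with probability at least $1-(2d+1)e^{-u}\ge1-\delta$.

The budget is
$$\epsilon^{-2}\,\tilde O\Big(DL+D\sum_i\min(s_iL,h_i)+\max_ih_i^2\Big).$$
The sum is at most $3g(L)$. The last term comes from the final sweep, and it satisfies $h_i^2\le\sup g^2\le D\,g(1)\le D\,g(L)$. $\square$

### D.4 Proof of Proposition 1

Inequality (9) holds for $V^*$ with the same proof. Multiplying $L$ by $r\ge1$ multiplies $N^*$ by $O(r)$, by Step 3 of D.1. The same is true of $V^*$, by taking medians. Comparing $\theta=0$ with a parameter satisfying $\mathrm{opt}(\theta)=\max_x|\langle x,\theta\rangle|=3\epsilon$ gives $V^*\gtrsim L/\epsilon^2$, by Lemma 6.

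Finding an $\epsilon/2$-good arm and then estimating its mean shows $V^*(\epsilon,\delta)\lesssim N^*(\epsilon,\delta)$. Also $N^*(\epsilon,1/10)\le N^*(\epsilon,\delta)$.

For the converse, proceed in rounds $r=1,2,\dots$. In round $r$, find an arm that is $\epsilon/4$-good with probability at least $0.9$. Estimate its mean and $\mathrm{opt}(\theta)$ to within $\epsilon/8$, with total failure probability at most $2^{-r}\delta$. Return the arm if the two estimates differ by at most $\epsilon/2$.

The output is $\epsilon$-good with probability at least $1-\delta$. Each round stops with probability at least $0.85$, and round $r$ costs $O(N^*(\epsilon,1/10)+rV^*(\epsilon,\delta))$ in expectation. Summing over rounds completes the proof. $\square$

## E Proofs of the Corollaries

**Upper bounds.** Every profile satisfies $g(1)\le g(L)\le Lg(1)$ for $L\ge1$. If $g\le d$, then
$$g(L)\le\sqrt{d\,Lg(1)}\le\sqrt d\,(L+g(1)).$$
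If $g^2\le d\,g(1)$, then
$$g(L)\le(Lg(1))^{1/3}(d\,g(1))^{1/3}\le d^{1/3}(L+g(1)).$$
By Theorems 2 and 4, a suitable multiple of $L+g(1)$ is therefore a two-term bound with the claimed loss.

**Lower bounds.** Let $r\ge L_0$ and $f(L)=L+\min(rL,r^2)$. Suppose that $f(L)\le H_1L+H_2\le Kf(L)$ for all $L\ge L_0$. Letting $L\to\infty$ gives $H_1\le K$, and $L=L_0$ gives $H_2\lesssim Kr$. Taking $L=r$ then gives $r^2\lesssim Kr$, so $K\gtrsim r$. Apply Theorem 3 with $r=\sqrt D$ and Theorem 5 with $r=D^{1/3}$. $\square$

## F Technical Lemmas

**Lemma 5.** Suppose that for every $L\ge L_0$ there is a certifier at level $L$ for $\theta$ that uses at most $T(L)$ pulls, where $T(L)/L$ is nonincreasing. Then $T^*(\theta,e^{-L})\lesssim T(L)$.

*Proof.* Run certifiers at levels $L+2,L+3,\dots$ until one outputs an item. Alternate their pulls with those of any $(\delta/2)$-PAC algorithm, such as that of [9], and return the first answer produced. The total failure probability is at most $\delta/2+\sum_{r\ge2}e^{-L-r}\le\delta$. On the orbit, the expected number of pulls is at most $2\sum_{r\ge2}2^{2-r}T(L+r)\lesssim T(L)$. $\square$

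**Lemma 6.** Let $\mathbb P$ and $\mathbb Q$ be the laws of an algorithm's transcript under two priors, with $\mathbb P(\tau<\infty)=1$. Let $R$ be the likelihood ratio of $\mathbb Q$ to $\mathbb P$ at time $\tau$. Suppose an event $\mathcal E\subset\{\tau<\infty\}$ of the stopped transcript has $\mathbb P(\mathcal E)\ge1/2$ and $\mathbb Q(\mathcal E)\le\delta+e^{-3\ell}$, where $1\le\ell\le\infty$. Then
$$\mathbb E_{\mathbb P}[-\log R]\ge\tfrac1{10}+\tfrac1{20}\min(L,\ell).$$

*Proof.* By data processing, the left side is at least $\frac12\log\frac1{4(\delta+e^{-3\ell})}$. This is at least $1/4$, and it is also at least $\frac12(\min(L,\ell)-\log8)$. Use the first bound when $\min(L,\ell)\le3$ and the second otherwise. $\square$

**Lemma 7.** Let $f>0$ be nondecreasing on $[L_0,\infty)$, with $f(L)/L\lesssim f(L')/L'$ whenever $L\ge L'$. Then some profile $\bar f$ satisfies $\bar f\asymp f$ on $[L_0,\infty)$ and $\bar f(1)\asymp f(L_0)$.

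*Proof.* Put $\bar f(L)=\inf_{L'\ge L_0}(1+L/L')f(L')$. As an infimum of nonnegative increasing affine functions, this is a profile. Taking $L'=L$ gives $\bar f\le2f$. For the reverse inequality, use monotonicity when $L'\ge L$ and the hypothesis when $L'\le L$. Finally, $f(L_0)\le\bar f(1)\le2f(L_0)$. $\square$

**Lemma 8.** For every bounded profile $g$ there is a finite, possibly empty, family of pairs $(s_i,h_i)$ of powers of $4$ with $1\le s_i\le h_i\le\sup g$, with the $s_i$ distinct and the $h_i$ distinct, such that for all $L\ge1$,
$$\sum_i\min(s_iL,h_i)\le3g(L),\qquad g(L)\le L+16\max_i\min(s_iL,h_i).$$
An empty maximum is zero.

*Proof.* Call a pair of powers of $4$ *admissible* if $1\le s\le h$ and $g(h/s)\ge h$. Since $g$ is nondecreasing and $g(L)/L$ is nonincreasing, an admissible pair has $\min(sL,h)\le g(L)$ for all $L$. Keep the admissible pairs that are maximal in the coordinatewise order. Their $s_i$ are distinct, and so are their $h_i$.

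The terms of the sum that equal $h_i$ are distinct powers of $4$, and the others are $L$ times distinct powers of $4$. Each group sums to at most $\frac43g(L)$. This gives the first inequality.

For the second, suppose $g(L)>L$, and let $t$ be the power of $4$ in $(L/4,L]$. Then $g(t)\ge t\,g(L)/L\ge\max(t,g(L)/4)$. Let $h$ be the largest power of $4$ that is at most $g(t)$. The pair $(h/t,h)$ is admissible, and $\min(hL/t,h)=h\ge g(L)/16$. Some maximal pair dominates it. $\square$
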